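# CAUSAL BANDITS UNDER SPARSE MECHANISM SHIFT: THE OPTIMAL REGRET EXPONENT IS 2/3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider causal bandits on an arbitrary known graph in which no mechanism needs to be known or stable. In every round, a hidden adversarial variable rewrites up to $s$ mechanisms of an unknown base model, and it may choose different ones each time. Corruption-robust guarantees are vacuous here, and treating the whole model as adversarial costs a factor exponential in its size. We determine, for every $s$, the best exponent of the horizon $T$ in a regret bound that is polynomial in the model size. It is $1/2$ for $s\le1$ and $2/3$ for every $s\ge2$. For a model with $D$ parameters, the upper bound has prefactor $D^{O(s)}$, which is necessary. The $T^{2/3}$ lower bound holds with binary variables, i.i.d. shifts, and the loss observed in every round. The guarantees are best-of-both-worlds: under a gap $\Delta$, the same learner has regret polylogarithmic in $T$ and nearly quadratic in $1/\Delta$, and this power is also optimal. The rate $\sqrt T$ returns when the shifts are multiplicatively bounded or confined to a fixed unknown set. The latter result improves the known $T^{2/3}$ rate for Markov decision processes with unknown adversarial steps.

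## 1 INTRODUCTION

A causal model describes a system as a collection of mechanisms, one for each variable. Its appeal in a changing world rests on the *sparse mechanism shift* hypothesis: a change of circumstances tends to affect only a few mechanisms at a time (Schölkopf et al., 2021). In a supply chain, one supplier fails this week and one port closes the next. In a treatment pathway, different patients depart from the usual response at different stages. Over a long period, every mechanism is affected at some point. This paper asks whether sparsity alone is enough for learning good interventions.

Causal bandits are usually studied with fixed mechanisms (Lattimore et al., 2016; Sawarni et al., 2023). Anonymous (2027), building on Eldowa et al. (2024), brings an adversary into the graph $A\to Z\to\ell\leftarrow U$ and obtains best-of-both-worlds guarantees. There the hidden variable $U$ acts only on the loss, and the other mechanism is fixed and known. General graphs and unknown or drifting mechanisms are left open.

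Existing results on unstable mechanisms are of three kinds. If all mechanisms may change, regret is exponential in the depth of the graph (Tian et al., 2021). If the total deviation from a base model is limited, one can pay for it additively (Jin et al., 2023; Yan et al., 2023), but one shift per round already makes this payment linear in $T$. Closest to our work, Schlisselberg et al. (2026) study Markov decision processes (MDPs) with a *fixed* set of adversarial steps. They obtain the rate $\sqrt T$ when the set is known and $T^{2/3}$ when it is not.

We let the shifted set move. The learner can then no longer estimate the stable mechanisms and hedge against the others. Every mechanism may be contaminated, and the base model need not be identifiable.

Our analysis avoids estimating it. For any mixture of sparse shifts, the conditional law of a variable given its predecessors is a ratio of two low-degree polynomials. The numerator lets observations transfer between actions. The denominator can be small, and we control only the first moment of its reciprocal, which leads to the exponent $2/3$. A construction with two shifts per round shows that this loss is real.

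**Table 1: Dependence on the horizon and the gap.** We omit logarithms and factors that are polynomial in the model size for fixed $s$. The constant $\delta>0$ is arbitrarily small.

| Paper | Mechanisms that shift | Worst case | Gap $\Delta$ |
|---|---|---|---|
| Anonymous (2027) | the loss; the other is known | $\sqrt T$ | $\Delta^{-1}$ |
| Schlisselberg et al. (2026) | fixed known set (MDPs) | $\sqrt T$ | — |
| Schlisselberg et al. (2026) | fixed unknown set (MDPs) | $T^{2/3}$ | — |
| This paper | fixed unknown set, or bounded shifts | $\sqrt T$ | $\Delta^{-1}$ |
| This paper | any one per round | $T^{1/2+\delta}$ | $\Delta^{-1-\delta}$ |
| This paper | any $s$ per round | $T^{2/3+\delta}$ | $\Delta^{-2-\delta}$ |
| This paper, **lower bound** | any two per round | $T^{2/3}$ | $\Delta^{-2}$ |

Appendix A discusses further literature. The contributions are as follows.

- **Learning without a stable mechanism.** For fixed $s$, sparse shift admits sublinear regret with a polynomial prefactor on every graph. No positivity, coverage, or identifiability assumption is needed.
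- **The exact exponent for every sparsity level.** It jumps from $1/2$ to $2/3$ at the second shift and then stays there.
- **Best-of-both-worlds guarantees.** One learner attains both columns of Table 1 and interpolates between them.
- **The source of the slower rate.** It requires an unknown base model, moving shifts, and unbounded shifts together. Removing any one of these restores $\sqrt T$.

## 2 Problem setup

Let $V_1,\dots,V_N$ be variables with finite alphabets $\mathcal V_1,\dots,\mathcal V_N$, listed in a topological order of a known directed acyclic graph. The last one, $Y=V_N\in\{0,1\}$, is the loss. Losses in $[0,1]$ reduce to this case by randomized rounding.

A *cell* is a triple $c=(i,x,v)$, where $x$ is a configuration of the parents of $V_i$ and $v\in\mathcal V_i$. The *model size* $D$ is the number of cells. A *table* $\vartheta$ lists the probabilities $\vartheta(c)=\mathbb P(V_i=v\mid \mathrm{pa}_i=x)$, and its entries at node $i$ form the *mechanism* of $V_i$. We write $d_k=\sum_{j\le k}\binom Dj\le(D+1)^k$.

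There are $K$ actions. Each one overrides some variables by known kernels, which may depend on all earlier variables. This covers hard interventions, soft interventions, and policies. Let $P^a_\vartheta$ be the law of $(V_1,\dots,V_N)$ under action $a$ and table $\vartheta$.

The environment first fixes an unknown *base table* $\theta$. Round $t=1,\dots,T$ then has two steps.

1. The environment picks a hidden table $\vartheta_t$ that differs from $\theta$ in at most $s$ mechanisms. The choice may be random and may depend on the past.
2. The learner picks $A_t$, observes a sample from $P^{A_t}_{\vartheta_t}$, and suffers $Y$.

Let $\ell_t(a)$ be the mean of $Y$ under $P^a_{\vartheta_t}$. The pseudo-regret is measured on the shifted losses:
$$\mathrm{Reg}_T=\max_a\ \mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(a)\big).$$
The learner knows $s$ and $T\ge2$.

**Restricted regimes.** The shifts are *confined* if they all occur in one unknown set $S$ of at most $s$ nodes. They are *$\Gamma$-bounded* if $\theta(c)/\Gamma\le\vartheta_t(c)\le\Gamma\theta(c)$ for every cell outside the loss mechanism.

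**Relation to earlier settings.** Mediator feedback is the case $N=2$, $s=1$, in which the action sets the law of $V_1$ and only $Y$ shifts.

An MDP with $H$ steps, $n$ states, and $m$ controls is also a special case. The actions are deterministic Markov policies. An extra overridden node records a uniformly random step with its state and control, and $Y$ is its child. Then $D=O(Hn^2m)$ and $\log K\le Hn\log m$, and regret is rescaled by $H$. Adversarial losses use one of the $s$ shifts.

## 3 Minimax causal Thompson sampling

Our learner comes from Thompson sampling through minimax duality (Russo & Van Roy, 2016; Bubeck et al., 2015; Lattimore & Szepesvári, 2019).

**What is learned.** Given a prior on environments and comparator actions $a^\star$, the sampler draws $A_t$ from the posterior law of $a^\star$. The analysis tracks information only about $\omega=(\theta,a^\star)$, with $\theta$ rounded to a grid. The shifts are averaged out, as in the model aggregation approach of Liu et al. (2025).

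**Admissible mixtures.** Given $\omega$ and the history, the next observation has law $P^a=\mathbb E_\vartheta P^a_\vartheta$ for a random table $\vartheta$. We call such a mixture *admissible* if $\vartheta$ obeys the restrictions of the regime relative to one strictly positive base table. In the confined regime, the set $S$ must also be common to the whole mixture.

**Sharing information across actions.** Let $\mathrm{TV}$ denote total variation distance, and let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We need to show that models cannot typically deviate from a forecast on their own preferred action while agreeing with it on each other's.

**Definition 3.1.** Let $\beta\in(0,1/2]$ and $\Lambda\ge1$. A regime is *$(\beta,\Lambda)$-decoupling* if
$$\mathbb E_\omega\mathrm{TV}\big(P_\omega^{a_\omega},\bar P^{a_\omega}\big)\le\Lambda\Big(\mathbb E_{\omega,\omega'}H^2\big(P_\omega^{a_{\omega'}},\bar P^{a_{\omega'}}\big)\Big)^\beta. \tag{1}$$
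This must hold for every finitely supported distribution of admissible mixtures $P_\omega$ and actions $a_\omega$, and every mixture $\bar P$ of arbitrary tables. Here $\omega'$ is an independent copy of $\omega$. Different $\omega$ may have different base tables.

**The learner.** Let $N_T(a)$ count the rounds with $A_t\ne a$. For a sufficiently large absolute constant $c_0$, put
$$L=c_0(D+\log K)\log^3(DT).$$
The learner is a minimax strategy in the game whose payoff is the violation of (2) below.

**Proposition 3.2.** *In a $(\beta,\Lambda)$-decoupling regime, there is a learner such that, for every environment, every action $a^\circ$, and every $\varepsilon\in(0,1]$,*
$$\mathrm{Reg}_T\le\varepsilon\,\mathbb E N_T(a^\circ)+B\,\varepsilon^{1-1/\beta},\qquad B=(6\Lambda)^{1/\beta}L. \tag{2}$$

This is a statistical guarantee. We do not claim that the learner is computationally efficient.

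## 4 Main results

**Self-bounding.** Following Zimmert & Seldin (2021), an environment is *$(\Delta,C)$-self-bounding*, for $\Delta\in(0,1]$ and $C\ge0$, if $\mathrm{Reg}_T\ge\Delta\,\mathbb EN_T(a^\circ)-C$ for some action $a^\circ$. I.i.d. shifts with a unique best action and minimum gap $\Delta$ satisfy this with $C=0$.

**Theorem 4.1 (Upper bounds).** *Let $\delta\in(0,1/12]$. For every graph and action set, the following regimes are $(\beta,\Lambda)$-decoupling.*

| Regime | $\beta$ | $\Lambda$ |
|---|---|---|
| (a) arbitrary shifts, $s\ge1$ | $1/3-\delta$ | $7D^{s+1}d_{2s+\lceil s/\delta\rceil}=D^{O(s/\delta)}$ |
| (b) confined shifts, $s\ge0$ | $1/2$ | $3D\sqrt{d_s}$ |
| (c) $\Gamma$-bounded shifts | $1/2$ | $3D\,\Gamma^{2s}\sqrt{d_s}$ |
| (d) arbitrary shifts, $s=1$ | $1/2-\delta$ | $D^{O(1/\delta)}$ |

*In each regime, one learner satisfies*
$$\mathrm{Reg}_T\le12\Lambda L^\beta\,T^{1-\beta} \tag{3}$$
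*in all environments. In $(\Delta,C)$-self-bounding environments it also satisfies*
$$\mathrm{Reg}_T\le R+2R^\beta C^{1-\beta},\qquad R=(12\Lambda)^{1/\beta}L\,\Delta^{1-1/\beta}. \tag{4}$$

In case (a), these bounds are $D^{O(s/\delta)}L^{1/3}T^{2/3+\delta}$ and, for $C=0$, $D^{O(s/\delta)}L\,\Delta^{-2-12\delta}$. Neither the exponent $2/3$ nor the exponent $2$ can be lowered.

**Theorem 4.2 (Two shifts force $T^{2/3}$).** *Fix any integer $k\ge1$. There are problems with $s=2$, arbitrarily large size $D\ge\log K$, and horizon $T\ge D^k$, with the following properties. All variables are binary, and the actions are all assignments to the root nodes. For every learner, there is an environment with i.i.d. shifts, a unique best action, and minimum gap $\Delta\le D^{-k/3}$, in which*
$$\mathrm{Reg}_T\ge\frac{T^{2/3}}{20\cdot5^k}\qquad\text{and}\qquad\mathrm{Reg}_T\ge\frac{1}{2^{11}\,100^k\,\Delta^2}.$$

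Ignoring the graph always gives regret $O(\sqrt{KT})$, but $K$ can be exponential in $D$. We therefore define $\alpha_s$ as the infimum of all $\alpha$ for which there is a constant $c$ such that every problem with sparsity $s$ admits regret at most $c(D+\log K)^cT^\alpha$ at every horizon.

**Corollary 4.3 (The optimal exponent).**
$$\alpha_0=\alpha_1=\tfrac12,\qquad\alpha_s=\tfrac23\quad\text{for every }s\ge2.$$

The degree of the polynomial must grow linearly with $s$.

**Proposition 4.4.** *For $s\ge1$, $m\ge4$, and $T\ge(4m)^s$, there is a problem with $D\le5sm$ and $K=m^s$ on which every learner has worst-case regret at least $\sqrt{m^sT}/10$. This holds even when the base table is known and the shifts are i.i.d., confined, and $2$-bounded.*

Since $d_s\le(3D/s)^s$, the worst-case regret in case (b), and in case (c) for fixed $\Gamma\ge2$, is $(D/s)^{s/2}\sqrt T$ at these horizons. This is up to a factor $2^{O(s)}$ and a polynomial in $D$ and $\log(KT)$ whose degree does not depend on $s$.

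If $\theta$ is known, the rate $\sqrt T$ follows from existing results. Expanding $\prod_c(\theta(c)+(\vartheta_t-\theta)(c))$ shows that $\ell_t$ lies in a known linear space of dimension at most $d_s$. An adversarial linear bandit algorithm then gives $O(\sqrt{d_sT\log K})$ (Bubeck et al., 2012).

All proofs are in Appendix B.

## 5 Conclusions

Sparse mechanism shift is enough for no-regret causal learning, even when no mechanism is known or stable. It has a definite price: once two mechanisms can shift together at changing locations, the optimal exponent rises from $1/2$ to $2/3$. I.i.d. shifts already force this exponent, and an adaptive adversary does not increase it.

**Future work.** We do not know whether $\delta$ can be removed in Theorem 4.1(a) and (d). Our polynomial factors are not optimized, and on the mediator graph the algorithm of Anonymous (2027) is both sharper and efficient. Efficient learners for general graphs and adaptation to an unknown $s$ remain open.

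## A Additional related literature

Foster et al. (2022) and Liu et al. (2025) reduce adversarial and hybrid problems to a complexity measure of a convexified model class. Our main work is to bound such a measure for mixtures of sparse shifts. The linear decoupling step, Lemma B.1(c), is standard (Russo & Van Roy, 2016; Zhang, 2022). Inequality (2) is similar in form to the self-bounding conditions of Dann et al. (2023).

With i.i.d. shifts, an MDP becomes a latent MDP. The guarantees of Kwon et al. (2024) are exponential in the number of latent components, which is unrestricted here. Sussex et al. (2023) allow adversarial interventions on a causal graph, but reveal them to the learner after each round.

A dimension-efficient rate of $T^{2/3}$ also occurs in sparse linear bandits (Hao et al., 2020), where informative actions have large regret. In Theorem 4.2, every action is within $O(\Delta)$ of optimal, and the difficulty comes from rare events. Proposition 4.4 uses a familiar planted-correlation argument, related to those of Tian et al. (2021) and Han et al. (2021).

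## B PROOFS

Sections B.1–B.4 establish decoupling. Section B.5 turns it into regret bounds, and Section B.6 proves the lower bounds.

### B.1 Preliminaries

Fix the objects of Definition 3.1. Let $\pi$ be the law of $\omega$, let $p$ be the law of $a_\omega$, and put
$$h(\omega)=\sum_ap(a)H^2(P^a_\omega,\bar P^a).$$
It suffices to bound the left side of (1) by $\Lambda J^\beta$ for every $J\in(0,1]$ with $J\ge\mathbb Eh(\omega)$. Fix such a $J$.

**Prefixes.** A *prefix* is $u=(a,v_1,\dots,v_{i-1})$. We also view $u$ as the set of cells it uses at nodes that $a$ does not override. Write $\vartheta(u)=\prod_{c\in u}\vartheta(c)$, and let $\kappa(u)$ be the product of the known kernels along $u$. Under a mixture $P$, the probability of $u$ given its action is $P(u)=\kappa(u)\,\mathbb E_\vartheta\vartheta(u)$.

For $c=(i,x,v)$, let $\mathcal U_c$ be the set of prefixes that end just before node $i$, do not override it, and give its parents the value $x$. For $u\in\mathcal U_c$, the conditional probability of $v$ is
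$$P(c\mid u)=\frac{\mathbb E_\vartheta[\vartheta(c)\vartheta(u)]}{\mathbb E_\vartheta\vartheta(u)},$$
taken to be uniform if the denominator vanishes. On $\mathcal U_c$ define
$$e_\omega(u)=P_\omega(c\mid u)-\bar P(c\mid u),\qquad\nu(u)=p(a)\bar P(u),$$
$$\mu_\omega(u)=\mathbb 1\{a=a_\omega\}\min\{P_\omega(u),\bar P(u)\}.$$
We suppress the dependence on $c$ and write $\nu(f)=\sum_{u\in\mathcal U_c}\nu(u)f(u)$. Both measures have mass at most one, and $\mathbb E_\omega\mu_\omega\le\nu$.

**Rare cells.** Given an integer $l\ge1$, set $\gamma=J^{1/l}/D$. A cell is *rare* for $\omega$ if its base probability is below $\gamma$. A prefix is *crowded* for $\omega$ if it contains at least $s+l$ rare cells.

**Lemma B.1.**

(a) $\mathrm{TV}(P_\omega^{a_\omega},\bar P^{a_\omega})\le\sum_c\mu_\omega(|e_\omega|)$.

(b) $\nu(e_\omega^2)\le\sum_{u\in\mathcal U_c}\nu(u)H^2\big(P_\omega(\cdot\mid u),\bar P(\cdot\mid u)\big)\le4h(\omega)$.

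(c) *If all $f_\omega$ lie in one linear space of dimension at most $d$, then* $\mathbb E_\omega\sqrt{\mu_\omega(f_\omega^2)}\le\sqrt{d\,\mathbb E_\omega\nu(f_\omega^2)}$.

(d) $\mu_\omega(\text{crowded})\le J$ *and* $\nu(\text{crowded})\le2J+2h(\omega)$.

*Proof.* (a) Consider $\sum_u\min\{P_\omega(u),\bar P(u)\}$ over prefixes of a given length with action $a_\omega$. It starts at $1$ and ends at $1-\mathrm{TV}$. An overridden node preserves it. At any other node, the extension of $u$ by $c$ has weight at least
$$\mu_\omega(u)\min\{P_\omega(c\mid u),\bar P(c\mid u)\}\ge\mu_\omega(u)\big(\bar P(c\mid u)-|e_\omega(u)|\big).$$
Summing the decreases proves the claim.

(b) The first inequality follows from $\mathrm{TV}\le H$. For the second, draw $a\sim p$. Consider the hybrid law that draws the prefix from $\bar P$ and the next variable from $P_\omega$. Its Hellinger distance to the corresponding marginal of $P_\omega$ equals the distance between the prefix laws, which is at most $\sqrt{h(\omega)}$. By the triangle inequality, its distance to the marginal of $\bar P$ is at most $2\sqrt{h(\omega)}$.

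(c) Take an orthonormal basis of the space in $L^2(\nu)$, and let $g$ be the sum of the squares of its elements. Then $\nu(g)\le d$, and $f_\omega^2\le\nu(f_\omega^2)g$ on the support of $\nu$. Hence $\mu_\omega(f_\omega^2)\le\nu(f_\omega^2)\mu_\omega(g)$. Apply Cauchy–Schwarz and $\mathbb E_\omega\mu_\omega(g)\le d$.

(d) Fix an action and a table in the mixture $P_\omega$. A crowded prefix has $l$ rare cells at unshifted nodes. Given the past, an unshifted node $i$ produces a rare cell with probability at most $|\mathcal V_i|\gamma$. A union bound over sets of $l$ nodes gives probability at most $(\gamma\sum_i|\mathcal V_i|)^l\le J$. For the second claim, use $Q(E)\le2P(E)+2H^2(P,Q)$. ∎

**The polynomial identity.** Let $\mathcal L_k$ be the span of the functions
$$u\mapsto\mathbb 1\{F\subseteq u\}\quad\text{and}\quad u\mapsto\bar P(c\mid u)\,\mathbb 1\{F\subseteq u\},$$
where $F$ ranges over sets of at most $k$ cells. This space does not depend on $\omega$, and its dimension is at most $2d_k$.

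Let $\tilde\theta$ be any positive function on cells, and let $\vartheta$ be the random table of $P_\omega$. Put
$$q_\omega(u)=\frac{\mathbb E_\vartheta\vartheta(u)}{\tilde\theta(u)},\qquad\xi_F=\prod_{c'\in F}\Big(\frac{\vartheta(c')}{\tilde\theta(c')}-1\Big).$$
Since $\vartheta(u)/\tilde\theta(u)=\sum_{F\subseteq u}\xi_F$, we have
$$P_\omega(u)=\kappa(u)\tilde\theta(u)q_\omega(u),\qquad q_\omega(u)e_\omega(u)=\sum_{F\subseteq u}\mathbb E_\vartheta\big[(\vartheta(c)-\bar P(c\mid u))\,\xi_F\big]. \tag{5}$$
If $\tilde\theta$ is the base table of $P_\omega$, then $\xi_F=0$ for $F\subseteq u$ with $|F|>s$. In that case $q_\omega e_\omega\in\mathcal L_s$.

### B.2 Arbitrary shifts: Theorem 4.1(a)

With $\tilde\theta$ equal to the base table, $q_\omega$ can be arbitrarily large. We instead raise the rare entries. This bounds $q_\omega$ and increases the degree only moderately.

Take $l=\lceil s/\delta\rceil$ and $k=2s+l$. For each $\omega$ with base table $\theta$, use $\tilde\theta=\max\{\theta,\gamma\}$ in (5). Fix a cell $c$.

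*The denominator.* The ratio $\vartheta/\tilde\theta$ is at most $1$ at unshifted nodes and at most $1/\gamma$ at shifted ones. Each row of $\tilde\theta$ at node $i$ sums to at most $1+|\mathcal V_i|\gamma$. By the first identity in (5),
$$q_\omega\le\gamma^{-s},\qquad\mu_\omega(1/q_\omega)\le\prod_i(1+|\mathcal V_i|\gamma)\le3. \tag{6}$$
Here $q_\omega>0$ on the support of $\mu_\omega$.

*The numerator.* Let $f_\omega\in\mathcal L_k$ be the sum in (5) restricted to $|F|\le k$. A factor of $\xi_F$ vanishes unless its cell is rare or its node is shifted. Therefore $f_\omega=q_\omega e_\omega$ on prefixes that are not crowded.

On every prefix, $|\xi_F|\le\gamma^{-s}$, and so $|f_\omega|\le d_k\gamma^{-s}$. Lemma B.1(b) and (d) give
$$\mathbb E_\omega\nu(f_\omega^2)\le\gamma^{-2s}\big(4J+4d_k^2J\big)\le8d_k^2\gamma^{-2s}J. \tag{7}$$

*Combination.* Since $|e_\omega|\le1$, an uncrowded prefix in the support of $\mu_\omega$ satisfies
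$$|e_\omega|\le|e_\omega|^{2/3}=|f_\omega|^{2/3}q_\omega^{-2/3}.$$
Hölder's inequality and Lemma B.1(d) yield
$$\mu_\omega(|e_\omega|)\le J+\mu_\omega(f_\omega^2)^{1/3}\,\mu_\omega(1/q_\omega)^{2/3}.$$
Average over $\omega$, and use (6), Jensen's inequality, Lemma B.1(c), and (7):
$$\mathbb E_\omega\mu_\omega(|e_\omega|)\le J+3^{2/3}\big(16d_k^3\gamma^{-2s}J\big)^{1/3}\le7d_kD^{2s/3}J^{\frac13-\frac{2s}{3l}}.$$
We have $2s/(3l)\le\delta$ and $J\le1$. Summing over the $D$ cells in Lemma B.1(a) proves the claim. ∎

### B.3 Confined and bounded shifts: Theorem 4.1(b) and (c)

For confined shifts, the base factors outside $S$ cancel in $P_\omega(c\mid u)$. This probability therefore depends only on the at most $s$ cells of $u$ at nodes of $S$. By Möbius inversion, it is a linear combination of indicators $\mathbb 1\{F\subseteq u\}$ with $|F|\le s$. Thus $e_\omega\in\mathcal L_s$, and Lemma B.1(b) and (c) give $\mathbb E_\omega\mu_\omega(|e_\omega|)\le\sqrt{8d_sJ}$.

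For $\Gamma$-bounded shifts, take $\tilde\theta=\theta$. Prefixes in $\mathcal U_c$ contain no loss cell, so $\Gamma^{-s}\le q_\omega\le\Gamma^s$. The same lemma, applied to $f_\omega=q_\omega e_\omega\in\mathcal L_s$, gives
$$\mathbb E_\omega\mu_\omega(|e_\omega|)\le\Gamma^s\sqrt{2d_s\,\mathbb E_\omega\nu(f_\omega^2)}\le\Gamma^{2s}\sqrt{8d_sJ}.$$
In both cases, sum over the cells. ∎

### B.4 A single shift: Theorem 4.1(d)

With one shift, the conditional probability at a sharp decrease of $q_\omega$ determines the value of $q_\omega$ there. This lets us compare denominators across prefixes.

Take $\tilde\theta=\theta$, $l=\lceil2/\delta\rceil$, and $\sigma=1/(16N)$. Let $\lambda_i$ be the probability that node $i$ is shifted in $P_\omega$. For a cell $c'$ of node $i$, put $g(c')=\mathbb E_\vartheta\vartheta(c')/\theta(c')-1$. Then
$$q_\omega(u)=1+\sum_{c'\in u}g(c'),\qquad g(c')\le\frac{\lambda_i}{\theta(c')},\qquad q_\omega(u)\ge\sum_{i\text{ after }u}\lambda_i. \tag{8}$$
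For $c'\in u$, write $P(c'\mid u)$ for the conditional probability given the part of $u$ before $c'$. Passing through $c'$ multiplies $q_\omega$ by $P_\omega(c'\mid u)/\theta(c')$.

*Step 1: regular pairs.* Call $(\omega,u)$ *regular* if
$$J\le\bar P(c'\mid u)\le(1+\sigma)P_\omega(c'\mid u)\quad\text{for all }c'\in u.$$
If an extension of $u$ by $c$ violates this condition, then $\bar P(c\mid u)\le J+(1+1/\sigma)|e_\omega(u)|$. Repeating the proof of Lemma B.1(a) with regular prefixes only gives
$$\mathrm{TV}(P^{a_\omega}_\omega,\bar P^{a_\omega})\le DJ+(1+1/\sigma)\sum_c\mu_\omega\big(|e_\omega|\,\mathbb 1\{\text{regular}\}\big). \tag{9}$$

*Step 2: classes.* Fix $c$. Pairs with $|e_\omega(u)|<J$ contribute at most $J$ to its term in the sum. A *drop* is a cell of $u$ that multiplies $q_\omega$ by less than $1-1/(2N)$. Partition the remaining regular pairs of positive weight according to:

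- the last drop $c'$, or the absence of a drop;
- the value of $\bar P(c'\mid u)$, up to a factor $1+\sigma$, if there is a drop;
- the dyadic interval $[\tau,2\tau)$ containing $|e_\omega(u)|$.

There are $O(DN\log^2(2/J))$ classes. Fix one, and let $\alpha$ be its mass under $\pi(\omega)\mu_\omega(u)$. It contributes at most $2\alpha\tau$ to the expected sum in (9).

*Step 3: comparing denominators.* Let $(\omega,u)$ and $(\omega',u')$ belong to the class. Assume that every cell of $u'$ that is rare for $\omega$ lies in $u$. If there is a drop, assume also that
$$P_\omega(c'\mid u')\le(1+\sigma)\bar P(c'\mid u'). \tag{10}$$
We claim that
$$q_\omega(u')\le10\,q_\omega(u)/\gamma. \tag{11}$$

We may assume $q_\omega(u')>0$. Let $q_+$ and $q'_+$ be the values of $q_\omega$ just after $c'$ along $u$ and $u'$. If there is no drop, take their initial values, both equal to $1$. From this point on, every value of $q_\omega$ along $u$ is at most $2q_\omega(u)$.

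Suppose there is a drop, and let $\rho,\rho'$ be the multipliers at $c'$ along $u,u'$. The additive increment is $g(c')<0$ on both, so
$$q_+=|g(c')|\frac{\rho}{1-\rho},\qquad q'_+=|g(c')|\frac{\rho'}{1-\rho'}.$$
By (10), the class definition, and regularity, $\rho'\le(1+\sigma)^3\rho\le(1+\frac1{4N})\rho$. Since $1-\rho>1/(2N)$, we get $1-\rho'\ge(1-\rho)/2$. Hence $q'_+\le3q_+\le6q_\omega(u)$, which also holds without a drop.

By (8), the later non-rare cells of $u'$ add at most $q_+/\gamma\le2q_\omega(u)/\gamma$ in total. Each later rare cell also lies on $u$, so it adds at most $2q_\omega(u)$. As $N\le1/\gamma$, these bounds prove (11).

*Step 4: a rank argument.* Let $d=2d_{l+1}$. Draw $d+1$ independent pairs $(\omega_j,u_j)$ from the normalized measure on the class. Let $n_j(u)$ count the cells of $u\setminus u_j$ that are rare for $\omega_j$, and define
$$f_j(u)=\frac{q_{\omega_j}(u)\,e_{\omega_j}(u)}{q_{\omega_j}(u_j)}\prod_{r=1}^l\Big(1-\frac{n_j(u)}r\Big)\in\mathcal L_{l+1}.$$
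The matrix $(f_j(u_{j'}))$ has rank at most $d$, so it is not strictly diagonally dominant. Its diagonal entries have absolute value at least $\tau$. Thus $|f_j(u_{j'})|\ge\tau/d$ for some $j\ne j'$.

For this pair, $n_j(u_{j'})$ is zero or exceeds $l$. By Step 3, $(\omega_j,u_{j'})$ therefore satisfies one of three conditions:

- the prefix is crowded;
- it contains $c'$ and violates (10);
- $|e_{\omega_j}(u_{j'})|\ge\tau\gamma/(10d)$.

By Lemma B.1(b) and (d), these events have $\pi\otimes\nu$-mass at most $4J$, $36J/\sigma^2$, and $400d^2J/(\tau\gamma)^2$. For the middle bound, use that $x>(1+\sigma)y$ implies $(\sqrt x-\sqrt y)^2\ge\sigma^2y/9$, and apply part (b) at $c'$.

For fixed $j\ne j'$, the law of $(\omega_j,u_{j'})$ is at most $\alpha^{-2}\,\pi\otimes\nu$. A union bound gives
$$1\le d(d+1)\,\alpha^{-2}\cdot O\big(d^2J/(\tau\gamma)^2\big),\qquad\text{so}\qquad\alpha\tau=O\big(d^2DJ^{1/2-1/l}\big).$$
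Sum over classes and cells in (9). The claim follows from $1/l\le\delta/2$ and $\log^2(2/J)=O(\delta^{-2}J^{-\delta/2})$. ∎

### B.5 From decoupling to regret

*Proof of Proposition 3.2.*

*Rounding.* Let $\zeta=1/(NT^2)$ and $M=D/\zeta$. Every $\theta$ admits a table $\theta'\ge(1-\zeta)\theta$ whose entries are positive multiples of $1/M$. To construct it, give each entry $\lfloor M(1-\zeta)\theta(c)\rfloor+1$ units, and distribute the remaining units of each row arbitrarily.

Write $\theta'=(1-\zeta)\theta+\zeta\upsilon$ for a table $\upsilon$, and replace each $\vartheta_t$ by $(1-\zeta)\vartheta_t+\zeta\upsilon$. This preserves the shifted sets and $\Gamma$-boundedness. The two games can be coupled to agree with probability at least $1-1/T$, and each $\ell_t(a)$ changes by at most $T^{-2}$. Hence the payoff
$$\mathbb E\Big[\sum_t\big(\ell_t(A_t)-\ell_t(a^\star)\big)-\varepsilon N_T(a^\circ)\Big]-B\varepsilon^{1-1/\beta} \tag{12}$$
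changes by at most $5$. We may thus assume that $\omega=(\theta,a^\star)$, with $S$ included in the confined regime, ranges over a set $\Omega$ with $|\Omega|\le M^DK2^N$.

*Duality.* Let the opponent choose an environment together with $(a^\star,a^\circ,\varepsilon)$. There are finitely many deterministic learners, and (12) is affine in a mixture of them. By the minimax theorem and compactness, it suffices to bound the average payoff for each finitely supported prior.

Fix a prior. Let $\pi_t$ and $p_t$ be the posterior laws of $\omega$ and $a^\star$ before round $t$, and draw $A_t\sim p_t$. Let $a_\omega$ be the comparator in $\omega$. Let $P_\omega$ be the conditional mean of $P_{\vartheta_t}$ given the history and $\omega$, which is admissible. Put $\bar P=\sum_\omega\pi_t(\omega)P_\omega$.

Write $\ell_\omega$ and $\bar\ell$ for the mean losses under these mixtures, and define $h_t(\omega)$ as in Section B.1. The conditional regret in round $t$ is
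$$\mathrm{reg}_t=\sum_\omega\pi_t(\omega)\,(\bar\ell-\ell_\omega)(a_\omega).$$

*One round.* Call $\hat a_t$ the *leader* if $p_t(\hat a_t)>1/2$. Let $\Omega_t=\{\omega:a_\omega\ne\hat a_t\}$, or $\Omega_t=\Omega$ if there is no leader. Set $r_t=\pi_t(\Omega_t)$, so that $r_t\le2(1-p_t(a^\circ))$ for every $a^\circ$.

The function $\bar\ell-\ell_\omega$ has posterior mean zero. Therefore
$$\mathrm{reg}_t=\sum_{\omega\in\Omega_t}\pi_t(\omega)\big[(\bar\ell-\ell_\omega)(a_\omega)-(\bar\ell-\ell_\omega)(\hat a_t)\big],$$
where the second term is absent if there is no leader. Rounds with $r_t\le1/T$ contribute at most $2$ in total, and for them we put $z_t=0$. For the others, put
$$z_t=r_t^{-1}\sum_{\omega\in\Omega_t}\pi_t(\omega)h_t(\omega)\le2.$$

Applying (1) to $\pi_t(\cdot\mid\Omega_t)$ bounds the first term by $r_t\Lambda(z_t/r_t)^\beta$. Since $p_t(\hat a_t)>1/2$, the second is at most $r_t\min\{1,\sqrt{2z_t}\}\le2r_tz_t^\beta$. Let $X=\sum_t(1-p_t(a^\circ))$ and $Z=\sum_tz_t$. Hölder's inequality gives
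$$\sum_t\mathrm{reg}_t\le2+3\Lambda\sum_tr_t^{1-\beta}z_t^\beta\le2+6\Lambda X^{1-\beta}Z^\beta. \tag{13}$$

*Total information.* By $H^2\le\mathrm{KL}$ and Bayes' rule, $h_t(\omega)$ is at most the expected increase of $\log\pi_t(\omega)$ given the history and $\omega$. Thus, conditionally on $\omega$ and the history before any round $t_0$,
$$\mathbb E\sum_{t\ge t_0}h_t(\omega)\le\log\frac1{\pi_{t_0}(\omega)}. \tag{14}$$

Fix $x\in\{1,\frac12,\frac14,\dots\}$ with $x\ge1/T$. We claim that
$$\mathbb E\sum_tr_tz_t\,\mathbb 1\{r_t\le x\}\le3x\log(|\Omega|T).$$
For $x\ge1/2$, this follows by averaging (14). For $x\le1/4$, let $t_0$ be the first round with $r_t\le x$. Let $t_1$ be the first later round with $p_t(\hat a_{t_0})\le1/2$.

Before $t_1$ we have $\Omega_t=\Omega_{t_0}$. By (14), these rounds contribute at most
$$\sum_{\omega\in\Omega_{t_0}}\pi_{t_0}(\omega)\log\frac1{\pi_{t_0}(\omega)}\le x\log\frac{|\Omega|}x.$$
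By the maximal inequality for the martingale $1-p_t(\hat a_{t_0})$, the round $t_1$ occurs with probability at most $2x$. If it does, the remaining rounds contribute at most $\log|\Omega|$ in conditional expectation. This proves the claim.

Summing over the ranges $r_t\in(x/2,x]$ gives
$$\mathbb EZ\le\bar Z:=6(1+\log_2T)\log(|\Omega|T).$$
The same argument bounds the expected remainder of $Z$ after any history.

Cut the sum $Z$ into consecutive blocks, ending each when its sum first exceeds $2\bar Z$. By Markov's inequality, each block is completed with conditional probability at most $1/2$. Hence $Z\le\lceil\log_2T\rceil(2\bar Z+2)\le L$ except with probability $1/T$. On the exceptional event, $\sum_t\mathrm{reg}_t\le T$.

*Conclusion.* Outside this event, (13) and the weighted AM–GM inequality give
$$\sum_t\mathrm{reg}_t\le2+X^{1-\beta}B^\beta\le2+\varepsilon X+B\varepsilon^{1-1/\beta}.$$
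Also $\mathbb E[\varepsilon X]=\mathbb E[\varepsilon N_T(a^\circ)]$. So the average payoff is at most $3$, and the minimax learner has payoff at most $8$ after undoing the rounding. Enlarging $c_0$ absorbs this constant. ∎

*Proof of (3) and (4).* If $B\le T$, take $\varepsilon=(B/T)^\beta$ in (2) to obtain (3). Otherwise (3) follows from $\mathrm{Reg}_T\le T$.

Under self-bounding, take $\varepsilon=x\Delta/2$ with $x\in(0,1]$. Then
$$\mathrm{Reg}_T\le\tfrac x2(\mathrm{Reg}_T+C)+B(x\Delta/2)^{1-1/\beta},$$
and so $\mathrm{Reg}_T\le xC+Rx^{1-1/\beta}$. Choosing $x=\min\{1,(R/C)^\beta\}$ gives (4). ∎

### B.6 Lower bounds

We use the usual change of measure (Auer et al., 2002).

**Lemma B.2.** *Let $K\ge4$. Suppose that for each action $w$ there is an i.i.d. environment, with observation laws $P_w^a$, in which $w$ beats every other action by at least $\Delta_0$. Suppose also that some laws $P_0^a$ satisfy*
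$$\frac1K\sum_w\mathrm{KL}(P_0^a\|P_w^a)\le\frac1{8T}\quad\text{for every }a.$$
*Then every learner has regret at least $\Delta_0T/2$ in one of these environments.*

*Proof.* By the chain rule, the divergence from the history law under $P_0$ to that under $P_w$ is at most $1/8$ on average over $w$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. So $w$ is played in environment $w$ at most $T/K+T/4\le T/2$ times on average. ∎

We also use the following bound for $x\in[0,1]$:
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-\tfrac x4)\big)=-\tfrac12\log(1-x^2/4)\le x^2/6. \tag{15}$$

*Proof of Theorem 4.2.* A signal travels down a chain. The base model lets it through much more often under a secret action $w$, and the shifts cancel this advantage exactly. The first shift stops the signal unless a hidden guess about the action is correct. The second uses that guess to imitate $k$ independent shifts.

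*The graph.* Take $b\ge8$ large, and let $m=2^b$ and $\tau=m^{-1/2}$. There are $k$ blocks of $b$ binary roots. An action sets them to $a=(a_1,\dots,a_k)$, so $K=m^k$.

For each $j\in[b]^k$ and $g\in\{0,1\}^k$, a node $Q_{j,g}$ with $k$ root parents computes $\mathbb 1\{a_i[j_i]=g_i\text{ for all }i\}$. The remaining nodes form a chain, each having its predecessor as a parent:

- first come gates $G_{j,g}$ in a fixed order, with $Q_{j,g}$ as an additional parent;
- next come $W_1,\dots,W_k$, where $W_i$ also has block $i$ as parents;
- last comes $Y$.

Counting cells, for large $b$,
$$\log K\le D\le2kb+(2b)^k(2^{k+1}+8)+4km+4\le5km.$$

*The base table.* Fix a secret action $w$. Let $\rho_i$ be the fraction of bits on which $a_i$ and $w_i$ differ. The first gate outputs $1$, and the other gates copy their predecessors. The node $W_i$ is $0$ if its predecessor is $0$. Otherwise it is $1$ with probability
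$$\varphi_i=\frac{\tau}{\tau+(1-\tau)\rho_i}.$$
The loss is a fair coin.

*The shifts.* In every round, independently draw $(j,g)$ uniformly and $\chi_1,\dots,\chi_k\sim\mathrm{Ber}(\tau)$. Say that layer $i$ *passes* if $\chi_i=1$ or $g_i\ne w_i[j_i]$.

1. The output of gate $G_{j,g}$ is multiplied by $Q_{j,g}$.
2. If some layer does not pass, the first such $W_i$ is set to $0$. If all $\chi_i=1$, the loss becomes $\mathrm{Ber}(1/4)$ when $W_k=1$ and stays fair when $W_k=0$.

The two cases in item 2 are mutually exclusive, so at most two mechanisms shift.

*The observation law.* If $Q_{j,g}=0$, the signal stops at $G_{j,g}$ and the loss is fair. The probabilities of these outcomes do not depend on $w$.

With probability $2^{-k}$ we have $Q_{j,g}=1$, and all gates output $1$. Given this event, $j$ is uniform and $g_i=a_i[j_i]$. The layers therefore pass independently, with probabilities $\tau+(1-\tau)\rho_i$. Now $W_i=1$ exactly when the first $i$ layers pass and their base coins succeed. This has conditional probability
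$$\prod_{i'\le i}\big(\tau+(1-\tau)\rho_{i'}\big)\varphi_{i'}=\tau^i.$$
The sequence $(W_i)$ is nonincreasing, so these probabilities determine its law. Thus the joint law of all variables other than $Y$ does not depend on $w$, and
$$\mathbb P(W_k=1)=\eta:=(\tau/2)^k.$$

Let $\psi_w(a)=\prod_i\varphi_i$. The event that $W_k=1$ and all $\chi_i=1$ has probability $\eta\,\psi_w(a)$. Given the other observed variables, $Y$ is therefore $\mathrm{Ber}(\frac12-\frac14\psi_w(a))$ if $W_k=1$, and fair otherwise.

*The gap.* The mean loss of $a$ is $\frac12-\frac\eta4\psi_w(a)$. We have $\psi_w(w)=1$. Since $\varphi_i\le\min\{1,\tau/\rho_i\}$, every other action has $\psi_w(a)\le b\tau\le1/2$. So $\Delta\in[\eta/8,\eta/4]$.

*The information.* Let $P_0^a$ be the same law with a fair loss. By (15), $\mathrm{KL}(P_0^a\|P_w^a)\le\eta\,\psi_w(a)^2/6$.

For uniform $w$, the distances $n_i=b\rho_i$ are independent $\mathrm{Bin}(b,1/2)$ variables. We have $n^{-2}\le6/((n+1)(n+2))$ for $n\ge1$, and
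$$\mathbb E\frac1{(n_i+1)(n_i+2)}\le\frac4{(b+1)(b+2)}.$$
Hence $\mathbb E\varphi_i^2\le1/m+24\tau^2=25\tau^2$, and
$$\frac1K\sum_w\mathrm{KL}(P_0^a\|P_w^a)\le\frac\eta6(25\tau^2)^k=\frac{100^k\eta^3}6.$$

Take $T=\lfloor\frac34\,100^{-k}\eta^{-3}\rfloor$. Lemma B.2 gives $\mathrm{Reg}_T\ge\eta T/16$. For large $b$ we have $\eta^3T\ge\frac12\,100^{-k}$. Both stated bounds follow from
$$\eta T=(\eta^3T)^{1/3}T^{2/3}=(\eta^3T)\,\eta^{-2}\qquad\text{and}\qquad\eta\le8\Delta.$$
Finally, for fixed $k$ we have $T=\Theta(m^{3k/2})$, $\Delta=\Theta(m^{-k/2})$, and $D=\Theta(m)$. Thus $T\ge D^k$ and $\Delta\le D^{-k/3}$ for large $b$. ∎

*Proof of Corollary 4.3.* The upper bounds follow from Theorem 4.1: use (b) for $s=0$, (d) for $s=1$, and (a) for $s\ge2$. Ordinary stochastic bandits show that $\alpha_s\ge1/2$.

Suppose that $c(D+\log K)^cT^\alpha$ is attainable for some $s\ge2$. On the problems of Theorem 4.2, it is at most $c\,2^cT^{\alpha+c/k}$. Letting $D\to\infty$ gives $\alpha+c/k\ge2/3$. This holds for every $k$, so $\alpha\ge2/3$. ∎

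*Proof of Proposition 4.4.* The action sets roots $X_1,\dots,X_s\in[m]$. Each $X_i$ has a binary child $W_i$, which is fair in the base table. A chain of at most $s$ binary nodes computes $Y=\bigoplus_iW_i$. Thus $D\le3sm+8s\le5sm$.

Let $\Delta_0=\frac15\sqrt{K/T}\le2^{-s}/5$, and fix a secret action $w$. In each round, draw $\chi\in\{0,1\}^s$ with odd parity with probability $\frac12-2^s\Delta_0$, and uniformly given its parity. Shift each $W_i$ so that it equals $\chi_i$ with probability $3/4$ when $X_i=w_i$, and stays fair otherwise. These shifts are confined and $2$-bounded.

Every nonempty proper subset of the $W_i$ has unbiased parity. So does the full set unless $a=w$, in which case $\mathbb P(Y=1)=\frac12-\Delta_0$. Hence $(W_i)$ is uniform for $a\ne w$, and uniform given $Y$ for $a=w$.

Take the base model as $P_0$. By (15), the average divergence is at most $8\Delta_0^2/(3K)=8/(75T)\le1/(8T)$. Lemma B.2 gives regret at least $\sqrt{KT}/10$. ∎
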